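\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\def\trieq{\triangleq}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Time Coordination of Multiple UAVs over Switching Digraphs:\\ An Elementary Proof and a Missing Connectivity Condition
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits the theorem of Kang, Yoon, Cichella, Hovakimyan, and Voulgaris on time coordination of UAVs over switched, jointly connected digraphs. We give an elementary proof in which one scalar differential equation replaces the converse Lyapunov construction. The statement needs a qualification. On a finite horizon, with gains that may depend on the horizon, we prove it with no additional assumption. On an unbounded horizon, we prove that it holds if and only if the switching signal is uniformly connected. An example with three UAVs shows that the original switching law can violate this condition. Where the theorem holds, its error constants and feasibility conditions are retained. Fast cyclic switching attains the largest stated rate for every jointly connected family.
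\end{abstract}

\section{INTRODUCTION}
Many cooperative missions require a fleet of UAVs to keep a common schedule in spite of disturbances. In the time-coordinated path-following framework, each UAV tracks a virtual target, and a consensus law adjusts the progress of the targets. Convergence over time-varying bidirectional networks was established in \cite{xar2013,ven2015}.

Kang et al.\ \cite{kang2021} considered directed networks. Following \cite{sun2005}, they switch among jointly connected digraphs according to the state of an auxiliary linear system. Their Theorem~1 states an exponential input-to-state bound on the coordination error, together with speed and acceleration bounds. Its proof obtains a time-varying matrix from a converse Lyapunov theorem \cite[Theorem 4.12]{kha2002}, builds a composite Lyapunov function, tunes several parameters, and invokes an input-to-state stability lemma. The closest later work, \cite{kang2023}, applies the same construction to digraphs that are connected in an integral sense. A version for event-triggered communication over a fixed digraph appears in \cite{kang2025}.

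The proof in \cite{kang2021} has a gap. It shows decay of the one auxiliary solution that drives the switching. The converse theorem needs decay of every solution, from every starting time, under that same switching signal. For first-order consensus, such decay is known to follow from uniform connectivity \cite{mor2004,ren2005}, and this condition is necessary for robustness to bounded disturbances \cite{shi2011}.

This paper makes two contributions. 1) We prove the theorem of \cite{kang2021} on every finite horizon, with horizon-dependent gains, and on the unbounded horizon whenever the switching is uniformly connected. The main step is a short scalar comparison, Lemma~\ref{lem1}. 2) We show that the theorem is false in the remaining case, that this case occurs, and that fast cyclic switching avoids it.

Several ingredients are borrowed. The variable $\chi$ below is from \cite{ven2015,kang2021}. Sufficiency of uniform connectivity for an input-to-state bound, with other constants, is due to \cite{kang2023}, as is the device of increasing $b$ with $a/b$ fixed. Bounding coupled subsystems by scalar equations is a classical idea \cite{bel1962}. Lemma~\ref{lem2} is a standard consensus result, which we prove for completeness.

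Section~\ref{II} fixes the graph notation. Sections~\ref{III} and~\ref{IV} recall the framework and the problem. Section~\ref{V} contains the theorem and its complete proof. Section~\ref{VI} gives the counterexample and the repair, and Section~\ref{VII} concludes.

\section{PRELIMINARIES} \label{II}
\subsection{Graph Theory}
All digraphs have the node set $\mathcal V=\{1,\dots,n\}$, $n\geq2$. An edge $(i,j)$ carries information from $j$ to $i$. We write $\mathcal A$ for the $0$--$1$ adjacency matrix and define the Laplacian by $(Lx)_i=\sum_j[\mathcal A]_{ij}(x_i-x_j)$. A digraph contains a directed spanning tree if some node, called a root, has a directed path to every other node. Norms are Euclidean or spectral.

Let the rows of $Q\in\mathbb R^{(n-1)\times n}$ be an orthonormal basis of $1_n^\perp$, and put $\bar L\trieq QLQ^\top$. Since $L1_n=0$,
\begin{align} \label{LQ}
 L=LQ^\top Q,\qquad \bar LQ=QL.
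\end{align}
We use one published fact, and only to define the switching law. If a digraph with nonnegative weights contains a directed spanning tree, then $0$ is a simple eigenvalue of $L$ and the other eigenvalues have positive real parts \cite{ren2005}. In the basis formed by $1_n/\sqrt n$ and the rows of $Q$, the matrix $L$ is block triangular with diagonal blocks $0$ and $\bar L$. Hence $-\bar L$ is Hurwitz for such a digraph.

\section{TIME-COORDINATED PATH-FOLLOWING FRAMEWORK} \label{III}
\subsection{Trajectory Generation}
UAV $i$ is given a trajectory $p_{d,i}:[0,t_f]\to\mathbb R^3$. Its virtual target is at $p_{d,i}(\gamma_i(t))$, where $\gamma_i$ is its virtual time. The limits of the vehicles are expressed by the feasibility constraints
\begin{align} \label{feas}
 |\dot\gamma_i(t)-1|\leq\dot\gamma_{max}<1,\qquad |\ddot\gamma_i(t)|\leq\ddot\gamma_{max}.
\end{align}
We work on a time interval $[0,T)$ with $0<T\leq\infty$. A feasible mission ends by the time $t_f/(1-\dot\gamma_{max})$, so a finite $T$ covers a mission of given length. Taking $T=t_f=\infty$ asks for gains that serve missions of every length.

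\subsection{Path Following}
Let $p_i$ be the position of UAV $i$, and let $e_{PF}$ stack the errors $e_{PF,i}=p_{d,i}(\gamma_i)-p_i$. As in \cite{kang2021}, all that is assumed of the path-following controllers is
\begin{align} \label{pf}
 \|e_{PF}(t)\|\leq\rho .
\end{align}

\section{PROBLEM FORMULATION: TIME COORDINATION} \label{IV}
The virtual times should agree, and their rates should follow a desired pace $\dot\gamma_d$ with $|\dot\gamma_d-1|\leq\dot\gamma_{d,max}$ and $|\ddot\gamma_d|\leq\ddot\gamma_{d,max}$. Both objectives are met exactly when the coordination error $\xi=[\xi_1^\top\ \xi_2^\top]^\top$ vanishes, where
\begin{align*}
 \xi_1=Q\gamma,\qquad \xi_2=\dot\gamma-\dot\gamma_d1_n .
\end{align*}

\begin{assumption}
Each UAV receives, without delay, the virtual times of its in-neighbors in the digraph $\mathcal D_{\sigma(t)}$. The switching signal $\sigma$ is piecewise constant with values in $\{1,\dots,m\}$.
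\end{assumption}
\begin{assumption} \label{joint}
The union of $\mathcal D_1,\dots,\mathcal D_m$ contains a directed spanning tree.
\end{assumption}

These assumptions hold throughout. We write $L_i$ for the Laplacian of $\mathcal D_i$ and $L=L_{\sigma(t)}$. The signal $\sigma$ is \emph{uniformly connected} if, for some $\Delta>0$, the union of the digraphs active during $[s,s+\Delta]$ contains a directed spanning tree for every $s\geq0$.

\textit{Problem:} Choose the gains so that $\xi$ decays exponentially to a neighborhood of zero whose radius is proportional to
\begin{align*}
 w\trieq\sup_{0\leq t<T}\big(\|e_{PF}(t)\|+|\ddot\gamma_d(t)|\big),
\end{align*}
and so that \eqref{feas} holds when the data are small.

\section{MAIN RESULT} \label{V}
The controller of \cite{ven2015,kang2021} is
\begin{align} \label{dyn}
 \ddot\gamma=-b\xi_2-aL\gamma-\alpha,\quad
 \alpha_i=\frac{\dot p_{d,i}(\gamma_i)^\top e_{PF,i}}{\|\dot p_{d,i}(\gamma_i)\|+\delta},
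\end{align}
with $a,b,\delta>0$. The Cauchy--Schwarz inequality gives $\|\alpha\|\leq\|e_{PF}\|$. In \cite{kang2021}, $\gamma(0)=0$ and $\dot\gamma(0)=1_n$. We allow any initial state. Put
\begin{align*}
 \eps\trieq a/b,\qquad \mathcal M\trieq\max_i\|L_i\|,\qquad \ell\trieq\eps\mathcal M .
\end{align*}

Next, we recall the switching law of \cite{kang2021}. Let $\bar L_\cup=\sum_i\bar L_i$. By Assumption~\ref{joint}, there is a unique positive definite $P$ with
\begin{align} \label{lyap}
 \bar L_\cup^\top P+P\bar L_\cup=m\mathbb I .
\end{align}
Let $H_i=-\bar L_i^\top P-P\bar L_i$, and choose $\mu_i\in(0,1/\lambda_{max}(P))$ and $\phi(0)=\phi_0\neq0$. With $q_i=\phi^\top H_i\phi/\|\phi\|^2$ and $t_0=0$, the law is
\begin{equation} \label{law}
\begin{aligned}
 \dot\phi&=-\eps\bar L_{\sigma(t)}\phi,\qquad \sigma(t_j)=\arg\min_i q_i(t_j),\\
 t_{j+1}&=\inf\{t>t_j: q_{\sigma(t_j)}(t)>-\mu_{\sigma(t_j)}\lambda_{max}(P)\},
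\end{aligned}
\end{equation}
where ties go to the smallest index. Since $\sum_iq_i=-m$, the selected $q_i$ starts at or below $-1$. Its threshold exceeds $-1$, and $|\dot q_i|\leq2\ell\|H_i\|$. Thus $t_{j+1}-t_j\geq\eta$ for a constant $\eta>0$. The gains enter \eqref{law} only through $\eps$, which rescales time, so uniform connectivity of $\sigma$ does not depend on them.

Let $k_\phi=\sqrt{\lambda_{max}(P)/\lambda_{min}(P)}$, $\mu=\min_i\mu_i$, and
\begin{align*}
 R\trieq\frac{2\mathcal Mk_\phi^2}{\mu},\qquad
 S\trieq\begin{bmatrix}b\mathbb I_{n-1}&Q\\0&\mathbb I_n\end{bmatrix}.
\end{align*}
For a rate $\lambda>0$, the constants of \cite[(27), (28)]{kang2021} are
\begin{align} \label{kappa}
 \kappa_1=\sqrt R\,\|S^{-1}\|\|S\|,\qquad \kappa_2=4R^{3/2}\|S^{-1}\|/\lambda,
\end{align}
because the parameters chosen there satisfy $\beta/2=c_2=Rc_1$. Note that $\|S^{-1}\|\geq1$ and $b\leq\|S\|\leq b+2$. Testing \eqref{lyap} on an eigenvector for $\lambda_{min}(P)$ gives $2\mathcal M\lambda_{min}(P)\geq1$. Together with $\mu\lambda_{max}(P)<1$, this yields $R>k_\phi^4\geq1$. In particular,
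\begin{align} \label{Kstar}
 K_*\trieq\min\{\tfrac43k_\phi^2,\sqrt R\}>k_\phi .
\end{align}

We now change variables. The input $\ddot\gamma_d$ acts equally on all UAVs, so it can be split off. Let $\dot r=-br-\ddot\gamma_d$ with $r(0)=0$, so that $|r|\leq w/b$, and define
\begin{align*}
 v=\xi_2-r1_n,\quad \chi=b\xi_1+Qv,\quad
 z=\begin{bmatrix}\chi\\v\end{bmatrix}=S\begin{bmatrix}\xi_1\\v\end{bmatrix}.
\end{align*}
By \eqref{LQ} and \eqref{dyn},
\begin{align}
 \dot v&=-bv-aL\gamma-\alpha,\quad aL\gamma=\eps L(Q^\top\chi-v), \label{v}\\
 \dot\chi&=-\eps\bar L\chi+\eps QLv-Q\alpha. \label{chi}
\end{align}
Let $\Phi(t,s)$ be the transition matrix of $-\eps\bar L_{\sigma(t)}$. Connectivity enters the proof only through a bound of the form
\begin{align} \label{U}
 \|\Phi(t,s)\|\leq Ke^{-g(t-s)},\qquad 0\leq s\leq t<T,
\end{align}
with $K\geq1$ and $g>0$. The first lemma is the main step.

\begin{lemma} \label{lem1}
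Suppose that \eqref{U} holds, $0<\lambda<g$, and
\begin{align} \label{small}
 (g-\lambda)(b-\ell-\lambda)\geq K\ell^2 .
\end{align}
Then, on $[0,T)$,
\begin{align*}
 \|z(t)\|\leq Z(t)\trieq K\|S\|\|\xi(0)\|e^{-\lambda t}+2Kw/\lambda .
\end{align*}
\end{lemma}
\begin{proof}
Define a scalar function $u$ by
\begin{align*}
 \dot u=-gu+K(\ell\|v\|+w),\qquad u(0)=K\|\chi(0)\|.
\end{align*}
Variation of constants in \eqref{chi}, with \eqref{U}, gives $\|\chi\|\leq u$. Put $N=(u^2/K+\|v\|^2)^{1/2}$. By \eqref{v}, at almost every time at which $N>0$,
\begin{align*}
 N\dot N&\leq-\frac gKu^2+2\ell u\|v\|-(b-\ell)\|v\|^2+(u+\|v\|)w\\
 &\leq-\lambda N^2+2\sqrt KNw,
\end{align*}
since \eqref{small} implies $2\ell u\|v\|\leq\frac{g-\lambda}{K}u^2+(b-\ell-\lambda)\|v\|^2$. Dividing by $N$ and integrating from $0$, or from the last zero of $N$, gives $N(t)\leq N(0)e^{-\lambda t}+2\sqrt Kw/\lambda$. Finally, $\|z\|\leq\sqrt KN$, $N(0)\leq\sqrt K\|z(0)\|$, and $z(0)=S\xi(0)$.
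\end{proof}

The second lemma is the usual contraction property of consensus dynamics \cite{mor2004,ren2005,shi2011}.

\begin{lemma} \label{lem2}
If $\sigma$ is uniformly connected and has dwell time $\eta>0$, then \eqref{U} holds with $T=\infty$ for some $K$ and $g$.
\end{lemma}
\begin{proof}
Let $X(t,s)$ be the transition matrix of $-\eps L$. We have $X1_n=1_n$. Since $n\mathbb I-L\geq\mathcal A\geq0$ entrywise, the Peano--Baker series gives
\begin{align*}
 X(t,s)\geq e^{-\eps n(t-s)}\Big(\mathbb I+\eps\int_s^t\mathcal A(\tau)\,d\tau\Big)
\end{align*}
entrywise. Thus $X$ is stochastic. In any window of length $\Delta+2\eta$, each edge of some spanning tree is active for a time at least $\eta$. The transition matrix of the window is therefore at least a fixed $\theta\in(0,1)$ on these edges and on the diagonal.

Among $n^2$ consecutive windows, some node $j$ is the root in at least $n$. Consider the set of rows whose entry in column $j$ is at least $\theta^p$ after $p$ windows. It starts as $\{j\}$ and never shrinks. It grows in each window rooted at $j$ until it equals $\mathcal V$. Hence the $n^2$ windows multiply $\max_ix_i-\min_ix_i$ by at most $1-\theta^{n^2}$, and no stochastic matrix increases this quantity. It is equivalent to $\|Qx\|$, as both are norms modulo $1_n$. Since $\Phi Q=QX$ by \eqref{LQ}, the bound \eqref{U} follows.
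\end{proof}

We can now state the theorem. Part a) is Theorem~1 of \cite{kang2021}, with a proviso for $T=\infty$ that Section~\ref{VI} shows to be necessary. Part b) gives explicit gains under the decay bound on which the proof in \cite{kang2021} relies.

\begin{theorem} \label{thm}
Let the virtual times obey \eqref{dyn} on $[0,T)$, let \eqref{pf} hold, and fix any ratio $\eps=a/b>0$.

a) Let $\sigma$ be generated by \eqref{law}. If $T=\infty$, assume that $\sigma$ is uniformly connected. Then there are gains and a rate with
\begin{align}
 b&\geq\sqrt{\big(\mathcal M+4\mathcal M^2k_\phi^2/\mu+\mu/(4k_\phi^2)\big)a}, \label{gain}\\
 0&<\lambda\leq\frac{a}{6b}\frac{\mu}{k_\phi^2}, \label{rate}
\end{align}
such that, for all initial states and inputs, and all $t\in[0,T)$,
\begin{align} \label{iss}
 \|\xi(t)\|\leq B(t)\trieq\kappa_1\|\xi(0)\|e^{-\lambda t}+\kappa_2w .
\end{align}
If, in addition, $\dot\gamma_{d,max}<\dot\gamma_{max}$ and
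\begin{equation} \label{data}
\begin{aligned}
 \nu&\trieq\max\{\|\xi(0)\|,\rho,\ddot\gamma_{d,max}\}\\
 &\leq\min\left\{\frac{\dot\gamma_{max}-\dot\gamma_{d,max}}{\kappa_1+2\kappa_2},\frac{\ddot\gamma_{max}}{2b\kappa_1+4b\kappa_2+1}\right\},
\end{aligned}
\end{equation}
then \eqref{feas} holds. Every sufficiently large $b$ will do, with a threshold that may depend on $\sigma$ and $T$.

b) Let $\sigma$ be any signal that satisfies \eqref{U} with $g=\eps\mu/2$ and $K\leq K_*$. Then the conclusions of a) hold for all gains and rates that satisfy \eqref{gain}, \eqref{rate}, and $b\geq\sqrt n\,\lambda$.
\end{theorem}
\begin{proof}
Conditions \eqref{gain} and \eqref{rate} can be written as
\begin{align*}
 b\geq\ell\Big(1+2R+\frac1{2R}\Big),\qquad 0<\lambda\leq\frac{\ell}{3R}.
\end{align*}

\emph{The error bound in b).} Here $g=\ell k_\phi^2/R$. Therefore $g-\lambda\geq2\ell k_\phi^2/(3R)$ and $b-\ell-\lambda\geq2R\ell$. The product is at least $\frac43k_\phi^2\ell^2\geq K\ell^2$, so Lemma~\ref{lem1} applies. It gives
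\begin{align*}
 \|\xi\|\leq\|S^{-1}\|Z+\sqrt n\,w/b\leq B,
\end{align*}
because $K\leq\sqrt R$ and $\sqrt n/b\leq1/\lambda$.

\emph{The error bound in a).} If $T=\infty$, Lemma~\ref{lem2} gives \eqref{U}. If $T<\infty$, the bound $\|\Phi(t,s)\|\leq e^{\ell(t-s)}$ gives \eqref{U} with $g=\eps\mu/2$ and $K=e^{(\ell+g)T}$. In both cases $K$ and $g$ are independent of $b$. Take $\lambda=\min\{g/3,\ell/(3R)\}$. For large $b$, both \eqref{gain} and \eqref{small} hold. Lemma~\ref{lem1} and \eqref{v} then give
\begin{align} \label{coupling}
 b\|\xi_1\|\leq2Z,\qquad \|aL\gamma\|\leq2\ell Z .
\end{align}
Integrating \eqref{v} and using $Z(s)\leq e^{\lambda(t-s)}Z(t)$ for $s\leq t$, we obtain
\begin{align*}
 \|\xi_2(t)\|\leq\|\xi(0)\|e^{-bt}+\frac{2\ell Z(t)}{b-\lambda}+\frac{(1+\sqrt n)w}{b}.
\end{align*}
Since $\|S\|\leq b+2$, these estimates give, for large $b$,
\begin{align*}
 \|\xi(t)\|\leq C\big(\|\xi(0)\|e^{-\lambda t}+w/b\big)
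\end{align*}
with $C$ independent of $b$. As $\kappa_1\geq b$ and $\kappa_2\geq4/\lambda$, this implies \eqref{iss} once $b$ is large enough.

\emph{Feasibility.} In both parts, \eqref{coupling} holds and $b\geq2\ell K/\sqrt R$, after increasing $b$ in a) if necessary. By \eqref{kappa}, $Z\leq KB/\sqrt R$, so $\|aL\gamma\|\leq bB$. Hence \eqref{dyn} and \eqref{iss} yield
\begin{align*}
 |\dot\gamma_i-1|\leq\dot\gamma_{d,max}+B,\qquad |\ddot\gamma_i|\leq2bB+\nu .
\end{align*}
Since $B\leq(\kappa_1+2\kappa_2)\nu$, condition \eqref{data} gives \eqref{feas}.
\end{proof}

\begin{remark}
The proof in \cite{kang2021} uses \eqref{U} with $K=k_\phi$ and $g=\eps\mu/2$, which is a case of b) by \eqref{Kstar}. Lemma~\ref{lem1} and the first step above replace the whole Lyapunov analysis built on that bound. Its side conditions, namely $b\geq a\mathcal M$ and a lower bound on $\delta$, are not needed. Our condition $b\geq\sqrt n\lambda$ accounts for the factor $\|1_n\|=\sqrt n$ in front of $\ddot\gamma_d$, which is dropped there. It follows from \eqref{gain} and \eqref{rate} when $n\leq110$.
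\end{remark}

\begin{remark}
For $T<\infty$, part a) attains equality in \eqref{rate}. This says nothing about the quality of the network, because $\kappa_1\geq b$ absorbs the growth allowed on a bounded interval. For $T=\infty$, the rate in a) depends on $\sigma$ and may be below the upper limit in \eqref{rate}.
\end{remark}

\section{A COUNTEREXAMPLE AND A REPAIR} \label{VI}
This section is not used in the proof of Theorem~\ref{thm}. We first show that the proviso in a) cannot be weakened, by adapting the first-order argument of \cite{shi2011}.

\begin{proposition} \label{nec}
Suppose that $\sigma$ is not uniformly connected. For any positive $a,b,\rho,\kappa_1,\kappa_2,\lambda$, there is a mission with $\gamma(0)=0$, $\dot\gamma(0)=1_n$, $\dot\gamma_d\equiv1$, and errors satisfying \eqref{pf}, in which \eqref{iss} fails at some finite time.
\end{proposition}
\begin{proof}
Given $\Delta>1$, choose a window $[s,s+\Delta]$ whose union digraph has no spanning tree. This digraph has two distinct strongly connected components $\mathcal V_1$ and $\mathcal V_2$ that receive no edge from outside. Take parallel straight trajectories of unit speed. Fix $0<c\leq b/2$ and a smooth function $f$ with $0\leq f\leq c$, equal to $0$ up to time $s$ and to $c$ from time $s+1$. Choose along-track errors that make $\alpha_i=f$ on $\mathcal V_1$ and $\alpha_i=0$ elsewhere, and hold them constant after $s+\Delta$.

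Up to time $s+\Delta$, we have $\gamma_i=t$ on $\mathcal V_2$ and $\gamma_i=t-y$ on $\mathcal V_1$, where $\ddot y+b\dot y=f$ and $y(0)=\dot y(0)=0$. Since $0\leq\dot y\leq c/b\leq1/2$, the required errors satisfy $w\leq\sqrt n(1+2\delta)c$. This is at most $\rho$ for small $c$. On the other hand,
\begin{align*}
 \sqrt2\,\|\xi_1(s+\Delta)\|\geq y(s+\Delta)\geq\frac cb\Big(\Delta-1-\frac1b\Big).
\end{align*}
As $\xi(0)=0$, this contradicts \eqref{iss} for large $\Delta$.
\end{proof}

These missions also satisfy \eqref{data} when $\rho$, $\dot\gamma_{d,max}$, and $\ddot\gamma_{d,max}$ are small. The law \eqref{law} can produce such a signal.

\begin{example}
Let $n=3$ and $m=2$. Let $(2,1)$ be the only edge of $\mathcal D_1$ and $(3,1)$ the only edge of $\mathcal D_2$, so that Assumption~\ref{joint} holds. In terms of the standard basis,
\begin{align*}
 L_1=e_2(e_2-e_1)^\top,\qquad L_2=e_3(e_3-e_1)^\top .
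\end{align*}
Then $L_1+L_2=\mathbb I_3-1_3e_1^\top$, so $\bar L_\cup=P=\mathbb I_2$. Take $\phi_0=Qe_2$. By \eqref{LQ}, $\bar L_1\phi_0=\phi_0$ and $\bar L_2\phi_0=0$. Hence $q_1=-2$ and $q_2=0$, and the law selects $\mathcal D_1$. The solution $\phi(t)=e^{-\eps t}\phi_0$ keeps $q_1=-2<-\mu_1$, so no switch occurs and UAV~3 never receives information. By Proposition~\ref{nec}, no choice of gains makes Theorem~1 of \cite{kang2021} true on $[0,\infty)$ for these data.
\end{example}

The defect disappears if the digraphs are visited in turn. The argument is the classical averaging of fast periodic switching \cite{sun2005,gok2004}. Cyclic switching is also used in the simulations of \cite{kang2023}.

\begin{proposition}
Let $\sigma$ cycle through $1,\dots,m$, spending a time $h$ on each index. There is $\tau_0>0$, depending only on the digraphs and $\mu$, such that Theorem~\ref{thm}-b) applies with $T=\infty$ whenever $\eps h\leq\tau_0$.
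\end{proposition}
\begin{proof}
Put $\tau=\eps h$. Uniformly in $s$, we have $F\trieq\Phi(s+mh,s)=\mathbb I-\tau\bar L_\cup+O(\tau^2)$. By \eqref{lyap} and $\mu P\prec\mathbb I$,
\begin{align*}
 F^\top PF=P-m\tau\mathbb I+O(\tau^2)\preceq e^{-m\mu\tau}P
\end{align*}
for small $\tau$. Splitting $[s,t]$ into full cycles and a remainder gives
\begin{align*}
 \|\Phi(t,s)\|\leq k_\phi e^{(\mathcal M+\mu/2)m\tau}e^{-\eps\mu(t-s)/2}.
\end{align*}
By \eqref{Kstar}, the prefactor is at most $K_*$ for small $\tau$.
\end{proof}

\section{CONCLUSION} \label{VII}
A scalar comparison suffices to prove the time-coordination theorem of \cite{kang2021} in every case where it is true. These cases are finite horizons, with gains that may depend on the horizon, and the unbounded horizon under uniformly connected switching. The state-feedback law does not always provide uniform connectivity. Fast cyclic switching does, and it attains the largest stated rate.

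\end{document}
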